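\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Data-Rate Theorem for Side Information in Vector Systems with Uniform Actuation Unpredictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that does not know in which direction its input will push the state needs side information about the actuator. This paper asks how much. We study a $d$-dimensional linear system whose actuation direction is redrawn uniformly from the unit sphere at every step and whose initial state has a density. The controller sees the state and the past directions. It also hears from a rate-limited encoder, which sees the directions but not the state.

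Let $h_1\ge\dots\ge h_m>0$ be the log-moduli of the unstable eigenvalues. For normal gain matrices and encoders that may look ahead, we prove that the least time-averaged rate for second-moment stability lies between $\sum_i\lfloor (i-1)/2\rfloor h_i$ and $\sum_i i\,h_i$. Each mode is thus charged according to its rank, whereas the classical data-rate theorem charges $\sum_i h_i$. Below the lower bound, the state diverges almost surely under every controller. The lower bound is attained to within $h_4/4$ in the limit of fast sampling. It is attained to leading order without lookahead when $mh_1\to0$ and $\sum_i ih_i/\sum_i h_i\to\infty$. The upper bound is attained to leading order in the limit of slow sampling when $m\le d-2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data-rate theorems tell us how much a controller must be told about the \emph{state} of an unstable system. Much less is known about how much it must be told about the \emph{model} when the model keeps changing. This paper studies that question for the system
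\begin{equation}\label{eq:sys}
\mathcal S:\qquad \X[n+1]=A\X[n]+\B[n]u[n],
\end{equation}
where $\X[n]\in\R^d$ is a perfectly observed state, $u[n]$ is a scalar input, and the actuation directions $\B[n]$ are independent and uniform on the unit sphere.

Arya, Chiu and Ranade~\cite{ACR} analyzed \eqref{eq:sys} for a controller that learns $\B[n]$ exactly before it acts. For symmetric $A$ with unstable eigenvalues $\lambda_1,\dots,\lambda_m$, they located the boundary of second-moment stabilizability at $\sum_{i\le m}\lambda_i^{-2}=m-1$. They left open the role of side information, which they proposed as a route to understanding the value of information in control.

We replace exact knowledge of $\B[n]$ by messages from an encoder that monitors the actuator and has no access to the state. One might expect the required rate to be comparable to $\sum_{i\le m}\log|\lambda_i|$, the rate at which the system expands volume. With many unstable modes it can be far larger. For normal $A$, with $|\lambda_1|\ge\dots\ge|\lambda_m|>1$, it is governed by
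\[
\log|\lambda_1|+2\log|\lambda_2|+\dots+m\log|\lambda_m| .
\]
For $m$ equally unstable modes, the controller needs between about $m/4$ and $m/2$ times as many bits about its actuator as the classical theorem requires about the state. The lower bound holds even if the encoder knows all future directions.

\subsection{Related work}

The classical data-rate theorem~\cite{TM,NE} identifies $\sum_{i\le m}\log|\lambda_i|$ as the least rate of a state encoder for a known plant. It has been extended to uncertain or random gains~\cite{OI,KPRS}, and to switched systems whose mode must also be communicated~\cite{BJ}. In these works the encoder observes the state or an output of the plant.

The study of random actuation gains goes back at least to the uncertainty threshold principle~\cite{AKG}. Apart from~\cite{ACR}, the work closest to ours is the control capacity of Ranade and Sahai~\cite{RS}. For scalar systems, they prove a strong converse and compute the value of a given memoryless source of side information. Ramnarayan, Ranade and Sahai~\cite{RRS} evaluate side information in vector examples, including a system that is re-oriented at each step. Here the gain is fixed, and we minimize over all encoders, with arbitrary memory and lookahead. In communication, the analogous questions concern quantized channel knowledge~\cite{Jindal} and rate-limited helpers~\cite{LM}.

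Several of our tools have precedents. Bounding the benefit of a message by summing over its possible values is familiar from gambling; compare~\cite{BC}. Negative powers of sub-volumes serve as Lyapunov functions in~\cite{EM}, and products of powers of Gram minors are the generalized power functions of~\cite{FK}. One of our codes names the first successful trial, as in rejection sampling for channel simulation~\cite{HJMR}. Another uses the section-by-section quantizer of sparse regression codes~\cite{VST}.

\subsection{Main contributions}

We prove a strong converse and a coding theorem that hold for every normal gain matrix and every dimension. The two bounds weight the $i$-th most unstable mode by $\lfloor (i-1)/2\rfloor$ and by $i$. We then show that the factor of two between them is a feature of the problem: the smaller weights give the leading-order rate for many weakly unstable modes, and the larger weights give it for many strongly unstable modes (Corollary~\ref{cor:regimes}).

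The converse rests on the observation that one message sequence has to serve all initial states. We therefore run several copies of the closed loop together. Whatever the controller does, each input changes the matrix of their states by rank one. We exhibit a function of this matrix whose mean no uninformed rank-one update can increase, and whose degree of homogeneity is quadratic in $m$.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:example} explains the ideas in three dimensions, Section~\ref{sec:proofs} gives the proofs, and Section~\ref{sec:conclusion} lists open questions. Three lemmas are proved in the appendices.

\section{Problem Setup}
\label{sec:setup}

Consider \eqref{eq:sys} with $d\ge2$ and a known, real, nonsingular matrix $A$. The initial state $\X[0]$ is independent of the directions, and has a density and a finite second moment. Write $\B_0^n=(\B[0],\dots,\B[n])$, and similarly for other sequences. A \emph{scheme} consists of finite alphabets $\mathcal T_n$ and measurable maps $e_n,g_n$. Time step $n$ proceeds as follows.
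\begin{enumerate}
\item The encoder sends $\T[n]=e_n(\B_0^\infty)\in\mathcal T_n$.
\item The controller applies $u[n]=g_n(\X_0^n,\B_0^{n-1},\T_0^n)$.
\item The state is updated by \eqref{eq:sys}.
\end{enumerate}
The scheme is \emph{causal} if each $e_n$ depends only on $\B_0^n$. It is natural to give the controller the past directions, since it can recover $\B[n]$ from two consecutive states whenever $u[n]\ne0$. The \emph{rate} of a scheme, in nats per step, is the time average
\[
\limsup_{n\to\infty}\frac1n\sum_{s<n}\log|\mathcal T_s| .
\]

\begin{definition}[Critical rates]
A scheme is \emph{stabilizing} if $\limsup_n\E\|\X[n]\|^2<\infty$. Let $R(A)$ be the infimum of the rates of stabilizing schemes, and let $R_c(A)\ge R(A)$ be the infimum over causal stabilizing schemes. A scheme \emph{diverges} if $\liminf_n\frac1n\log\|\X[n]\|>0$ almost surely.
\end{definition}

By Fatou's lemma, a scheme that diverges keeps no positive moment of the state bounded.

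\emph{Notation:} The eigenvalues of $A$ are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_d|$, and $m\ge1$ of them exceed $1$ in modulus. Put $h_i=\log|\lambda_i|$ for $i\le m$ and $h_i=0$ for all $i>m$. For a vector $x$, we write $x_{\le j}=(x_1,\dots,x_j)$. Norms are Euclidean or operator norms. The variable $\chi_i$ is the norm of a standard Gaussian vector in $\R^i$.

If $A$ is normal, then $A=O|A|$, where $O$ is orthogonal and commutes with the positive definite matrix $|A|$. The state $O^{-n}\X[n]$ has gain $|A|$ and directions $O^{-n-1}\B[n]$, which are again independent and uniform. For normal $A$ we may therefore assume
\begin{equation}\label{eq:diag}
A=\diag(|\lambda_1|,\dots,|\lambda_d|).
\end{equation}
All our codes repeat a fixed block, and we verify them with the following criterion.

\begin{proposition}\label{prop:block}
Let $k=d$, or let $A$ be as in \eqref{eq:diag} and $k=m$. Suppose that an $N$-step scheme uses only $\B_0^{N-1}$ and that, for some $C$ and every fixed initial state $x$,
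\[
\E\|\X_{\le k}[N]\|^2\le\tfrac12\|x_{\le k}\|^2,\qquad \E\, u[n]^2\le C\|x_{\le k}\|^2\quad(n<N).
\]
Then repeating it on consecutive blocks gives a stabilizing scheme.
\end{proposition}
\begin{IEEEproof}
The directions in a block are independent of the state at its start. Hence $\X_{\le k}[n]$ and $u[n]$ decay geometrically in $L^2$. Any remaining coordinate $i$ has gain at most $1$, so its $L^2$ norm never exceeds $\|\X_i[0]\|_{L^2}+\sum_n\|u[n]\|_{L^2}$.
\end{IEEEproof}

\section{Main Results}
\label{sec:results}

Define
\[
H=\sum_i h_i,\qquad L=\sum_i\Big\lfloor\frac{i-1}2\Big\rfloor h_i,\qquad Q=\sum_i i\,h_i .
\]
Thus $L=h_3+h_4+2h_5+2h_6+3h_7+\cdots$, and $L\ge Q/2-H$.

\begin{theorem}[Data-rate bounds]\label{thm:main}
If $A$ is normal, then
\[
L\le R(A)\le Q,
\]
and every scheme of rate less than $L$ diverges. The upper bound holds for every nonsingular $A$ and is achieved by schemes with finite lookahead.
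\end{theorem}

To see when each bound is tight, we replace $A$ by a power of $A$. This models a change of sampling period, with one fresh direction per sample. The quantities $h_i$, $L$ and $Q$ still refer to $A$.

\begin{theorem}[Fast sampling]\label{thm:fast}
If $A$ is symmetric positive definite, then
\[
L\le\liminf_{\tau\downarrow0}\frac{R(A^\tau)}\tau\le\limsup_{\tau\downarrow0}\frac{R(A^\tau)}\tau\le L+\frac14(h_4-h_5+h_6-\cdots)\le L+\frac{h_4}4 .
\]
If moreover $m\ge3$ and $h_1=\dots=h_m=h$, then the limit exists and equals $(m-1)^2h/4$.
\end{theorem}

The codes behind Theorem~\ref{thm:fast} look ahead. The next result uses no lookahead, as in~\cite{ACR}, and is uniform in the dimension.

\begin{theorem}[Causal encoders]\label{thm:causal}
For every $\varepsilon>0$ there are $\delta,C>0$, depending only on $\varepsilon$, such that every normal $A$ with $mh_1\le\delta$ satisfies
\[
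R_c(A)\le\big(\tfrac12+\varepsilon\big)Q+Ch_1 .
\]
\end{theorem}

\begin{theorem}[Large gains]\label{thm:large}
(a) Let $A$ be normal, let $1\le k\le\min(m,d-2)$, and put $Q_k=\sum_{i\le k}ih_i$. Every scheme of rate less than
\[
Q_k-k\log\big(63\,(1+Q_k/k)\big)
\]
diverges. (b) For every nonsingular $A$ with $m\le d-2$, we have $R(A^t)/t\to Q$ as the integer $t\to\infty$.
\end{theorem}

\begin{corollary}\label{cor:regimes}
Consider any sequence of systems with normal gains.
\begin{enumerate}
\item If $mh_1\to0$ and $Q/H\to\infty$, then $R(A)/Q\to\frac12$ and $R_c(A)/Q\to\frac12$.
\item If $m\to\infty$ and $Q/m\to\infty$, then $R(A)/Q\to1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim follows from $R(A)\ge Q/2-H$, Theorem~\ref{thm:causal} and $h_1\le H$. For the second, use $R(A)\le Q$ and Theorem~\ref{thm:large}(a) with $k=m-2$. Since the $h_i$ are nonincreasing, $Q-Q_{m-2}\le\frac{2m-1}{m(m+1)/2}\,Q\le 4Q/m$.
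\end{IEEEproof}

For example, let $A=e^hI$ and $d\to\infty$. The critical rate is asymptotic to $d^2h/4$ if $dh\to0$, and to $d^2h/2$ if $dh\to\infty$. The threshold of~\cite{ACR} sits between these regimes, at $dh\approx\frac12$. We do not determine the exact constant when $dh$ is of order one.

\section{An Illustrative 3D Example}
\label{sec:example}

Let $d=m=3$, with $A$ as in \eqref{eq:diag} and $\X[0]$ standard Gaussian. Here $L=h_3$. Suppose first that we feed the controller a message string fixed in advance. Then $(\X[n],u[n])$ is independent of $\B[n]$. By Newton's shell theorem,
\[
\E\frac1{\|x+u\B[n]\|}=\frac1{\max(\|x\|,|u|)}\le\frac1{\|x\|},
\]
so $\E\|\X[n]\|^{-1}\le e^{-nh_3}\,\E\|\X[0]\|^{-1}$. A real encoder of rate $R$ selects one of at most $e^{nR+o(n)}$ strings. Summing over them gives $\E\|\X[n]\|^{-1}\le e^{n(R-h_3)+o(n)}$, and the state escapes when $R<h_3$. By Theorem~\ref{thm:fast}, this bound is exact in the fast-sampling limit.

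In dimension $d=m$, the potential $\|x\|^{2-d}$ gives only $R\ge(d-2)h_d$. That argument never uses the encoder's ignorance of the state. To use it, we follow several trajectories driven by the same messages. In five dimensions, for instance, the potential we use is
\[
\frac1{\|\X^{(1)}\|\cdot\operatorname{vol}(\X^{(1)},\X^{(2)},\X^{(3)})},
\]
and it gives $R\ge h_3+h_4+2h_5$.

The codes that approach $L$ use a \emph{pilot}: a simulated trajectory that both parties can compute. The input is proportional to the component of the state along the pilot. Each input turns the pilot by a small random angle, and each turn shortens the component of the state orthogonal to the pilot. That contraction costs no information. Messages are needed only to make the pilot itself shrink.

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{The lower bounds}

Fix $k\le d$ and let $\mathbf b=\B_{\le k}[0]$. Its law is rotation invariant in $\R^k$. For exponents $\alpha_1,\dots,\alpha_k\ge0$, define
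\[
\phi(y)=\prod_{i=1}^k\|y_{\le i}\|^{-\alpha_i},\qquad w_i=\alpha_1+\dots+\alpha_i,\qquad w_0=0 .
\]
We say that $\alpha$ has \emph{loss} $\Lambda$ if $w_i<i$ for $1\le i\le k$ and
\begin{equation}\label{eq:loss}
\E\,\phi(y+\mathbf b)\le e^{\Lambda}\phi(y)\qquad\text{whenever }y_1\ne0 .
\end{equation}

\begin{lemma}\label{lem:harm}
Let $k\ge3$. Set $\alpha_i=1$ for odd $i\ge3$ and $\alpha_i=0$ otherwise, so that $w_i=\lfloor(i-1)/2\rfloor$. Then $\alpha$ has loss $0$. If $k$ is even, this remains true after resetting $\alpha_{k-1}=\alpha_k=\frac34$, and then $\sum_iw_i=(k-1)^2/4$.
\end{lemma}
\begin{IEEEproof}
Put $r_i=\|y_{\le i}\|$. On the set $\{r_3>0\}$, and for $i,l\ge3$, we have $\Delta\log r_i=(i-2)/r_i^2$ and $\nabla\log r_i\cdot\nabla\log r_l=1/r_{\max(i,l)}^2$. Hence
\[
\frac{\Delta\phi}\phi=\|\nabla\log\phi\|^2+\Delta\log\phi=\sum_{i=3}^k\frac{\alpha_i\,(w_i+w_{i-1}-i+2)}{r_i^2}.
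\]
For the first choice of $\alpha$, every term vanishes, because $w_i+w_{i-1}=i-2$ for odd $i\ge3$. For the second, the sum equals $\frac3{16}(r_k^{-2}-r_{k-1}^{-2})\le0$.

The function $\phi$ is continuous with values in $(0,\infty]$ and is infinite on $\{r_3=0\}$. It therefore satisfies the super-mean-value inequality on small spheres around every point. So it is superharmonic on $\R^k$, and its average over any sphere is at most its value at the center~\cite[Ch.~3]{AG}. Conditioning on $\|\mathbf b\|$ gives \eqref{eq:loss}.

Finally, $\sum_{i\le k}\lfloor(i-1)/2\rfloor=\lfloor(k-1)^2/4\rfloor$. The reset lowers $w_{k-1}$ by $\frac14$ and raises $w_k$ by $\frac12$, which gives the stated sum. In both cases $w_i<i$.
\end{IEEEproof}

\begin{lemma}\label{lem:large}
Let $k\le d-2$ and $0<\varepsilon<1$. The exponents $\alpha_i=1-\varepsilon$, for which $w_i=(1-\varepsilon)i$, have loss $k\log(23/\varepsilon)$.
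\end{lemma}

The proof is in Appendix~\ref{app:large}. The next proposition turns such exponents into a converse.

\begin{proposition}\label{prop:converse}
Let $S$ be a $k\times d$ matrix with orthonormal rows such that $SA=A'S$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $A'$. If $\alpha$ has loss $\Lambda$, then every scheme of rate less than
\[
\gamma:=\sum_{i=1}^kw_i\log\sigma_i-\Lambda
\]
diverges.
\end{proposition}
\begin{IEEEproof}
For a $k\times k$ matrix $\Pi$, let $v_j(\Pi)$ be the $j$-dimensional volume spanned by its first $j$ columns. Define
\[
f(\Pi)=\prod_{i=1}^k v_{k+1-i}(\Pi)^{-\alpha_i}.
\]

\emph{Step 1: the gain.} The matrix $A'$ multiplies any $(k+1-i)$-dimensional volume by at least $\sigma_i\cdots\sigma_k$. Therefore
\begin{equation}\label{eq:gain}
f(A'\Pi)\le f(\Pi)\prod_l\sigma_l^{-w_l}.
\end{equation}

\emph{Step 2: the input.} We claim that for every invertible $\Pi$ and every $U\in\R^k$,
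\begin{equation}\label{eq:input}
\E f(\Pi+\mathbf bU^\top)\le e^\Lambda f(\Pi).
\end{equation}
Assume first that $U_1\ne0$. Identify $\R^j$ with $\R^j\times\{0\}\subset\R^k$, and define
\[
\mathcal F_j=\{-\Pi c:\ c\in\R^j,\ U^\top c=1\},\qquad 1\le j\le k .
\]
These are nested affine subspaces with $\dim\mathcal F_j=j-1$, and none contains $0$. Choose a basis $c^1,\dots,c^j$ of $\R^j$ with $U^\top c^1=1$ and $U^\top c^l=0$ for $l>1$. The matrix $\Pi+bU^\top$ maps this basis to $\Pi c^1+b,\Pi c^2,\dots,\Pi c^j$. Computing the volume as base times height, and dividing by its value at $b=0$, we get
\[
\frac{v_j(\Pi+bU^\top)}{v_j(\Pi)}=\frac{\dist(b,\mathcal F_j)}{\dist(0,\mathcal F_j)}.
\]
Some Euclidean isometry $b\mapsto y+Ob$ takes $\mathcal F_{k+1-i}$ to $\{z:z_{\le i}=0\}$ for all $i$ at once. We have $y_1\ne0$ because $0\notin\mathcal F_k$. Thus
\[
\frac{f(\Pi+bU^\top)}{f(\Pi)}=\frac{\phi(y+Ob)}{\phi(y)},
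\]
and \eqref{eq:input} follows from \eqref{eq:loss} and rotation invariance. The case $U_1=0$ follows by perturbing $U_1$ and applying Fatou's lemma.

Note also that $\det(\Pi+\mathbf bU^\top)=(1+U^\top\Pi^{-1}\mathbf b)\det\Pi$ is almost surely nonzero, since the uniform law on the sphere gives no mass to hyperplanes.

\emph{Step 3: copies of the loop.} Divergence is an almost sure property of the pair $(\X[0],\B_0^\infty)$, and the law of $\X[0]$ is absolutely continuous with respect to the standard Gaussian law. So we may assume that $\X[0]$ is standard Gaussian. Draw $k$ independent initial states, and run the controller on each of them with the same directions.

Fix a string $t\in\mathcal T_0\times\dots\times\mathcal T_{n-1}$ and feed it to all copies in place of the encoder's output. Let $\Pi^t[s]$ be the matrix whose $j$-th column is $S$ times the state of copy $j$. Let $U^t[s]$ be the vector of the $k$ inputs. Then
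\[
\Pi^t[s+1]=A'\Pi^t[s]+S\B[s]\,U^t[s]^\top .
\]
The pair $(\Pi^t[s],U^t[s])$ is independent of $S\B[s]$, which has the law of $\mathbf b$. All the $\Pi^t[s]$ are almost surely invertible. By \eqref{eq:gain} and \eqref{eq:input},
\[
\E f(\Pi^t[n])\le C_0e^{-n\gamma},\qquad C_0=\E f(\Pi^t[0])=\prod_{i=1}^k\E\chi_i^{-w_i}.
\]
The formula for $C_0$ comes from Gram--Schmidt orthogonalization of Gaussian columns, and $C_0$ is finite because $w_i<i$.

\emph{Step 4: the encoder.} The true messages depend only on the directions, so they are the same for all copies. The true matrix $\Pi[n]$ is therefore one of the $\Pi^t[n]$, and $f(\Pi[n])\le\sum_tf(\Pi^t[n])$.

Let $\bar w=\sum_iw_i=\sum_i(k+1-i)\alpha_i$. If all $k$ states have norm at most $\rho$, then Hadamard's inequality gives $f(\Pi[n])\ge\rho^{-\bar w}$. Given $\B_0^\infty$, the copies are independent and identically distributed. Jensen's and Markov's inequalities now yield
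\[
\Prob(\|\X[n]\|\le\rho)^k\le\E\Big[\Prob\big(\|\X[n]\|\le\rho\mid\B_0^\infty\big)^k\Big]\le C_0\,\rho^{\bar w}e^{-n\gamma}\prod_{s<n}|\mathcal T_s| .
\]
If the rate is below $\gamma$, take $\rho=e^{\eta n}$ with $\eta>0$ small. The right side then decays geometrically, and the Borel--Cantelli lemma finishes the proof.
\end{IEEEproof}

All our lower bounds follow. For $A$ as in \eqref{eq:diag} and $k\le m$, let $S$ select the first $k$ coordinates, so that $\log\sigma_i=h_i$.

Lemma~\ref{lem:harm} with $k=m$ gives the converse in Theorem~\ref{thm:main}; for $m\le2$ we have $L=0$ and there is nothing to prove. Applied to $A^\tau$, it gives the lower bounds in Theorem~\ref{thm:fast}. For equal $h_i$ and even $m$, we use its second choice of exponents.

Lemma~\ref{lem:large} with $\varepsilon=k/(Q_k+k)$ gives Theorem~\ref{thm:large}(a), because $\varepsilon Q_k\le k$ and $23e<63$.

For Theorem~\ref{thm:large}(b), take $k=m$ and let the kernel of $S$ be the invariant subspace belonging to the eigenvalues of modulus at most $1$. Then $SA^t=(A')^tS$, where $A'$ has eigenvalues $\lambda_1,\dots,\lambda_m$. The spectral radius formula, applied to exterior powers, gives $t^{-1}\log\sigma_i((A')^t)\to h_i$. By Lemma~\ref{lem:large}, $\liminf_tR(A^t)/t\ge(1-\varepsilon)Q$ for every $\varepsilon\in(0,1)$. The matching bound $R(A^t)\le tQ$ is proved next.

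\subsection{The upper bound in Theorem~\ref{thm:main}}

The encoder will describe a $d$-step deadbeat controller whose gain vectors have $d,d-1,\dots,1$ entries. The vector with $i$ entries needs only the precision demanded by mode $i$.

Choose real coordinates, not necessarily orthogonal, in which $A$ is block diagonal, each block has eigenvalues of a single modulus, and the moduli decrease. The $j$-th column of $A^s$ then has norm at most $C(1+s)^de^{h_js}$. In this subsection, constants $C$ do not depend on the block length $N$.

Consider a window of $d$ steps starting at time $t$. Put $Z_s=A^{-s}\X[t+s]$ and $D_{d-s}=A^{-s-1}\B[t+s]$, so that
\[
Z_{s+1}=Z_s+D_{d-s}\,u[t+s],\qquad 0\le s<d .
\]
The $D_i$ are independent and give no mass to hyperplanes. So every leading $i\times i$ block of the matrix $[D_1,\dots,D_d]$ is almost surely invertible. Let $K_i^\top$ be the last row of the inverse of that block, padded with zeros. Then $K_i^\top D_i=1$ and $K_i^\top D_l=0$ for $l<i$.

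The map $F_i=I-D_iK_i^\top$ sends $\operatorname{span}(D_1,\dots,D_i)$ into $\operatorname{span}(D_1,\dots,D_{i-1})$. Hence $F_1\cdots F_j$ annihilates $\operatorname{span}(D_1,\dots,D_j)$. It also fixes every vector whose first $j$ coordinates vanish. These two subspaces span $\R^d$, so the $j$-th row of $F_1\cdots F_j$ is zero.

Call the window \emph{good} if $\|K_i\|\le\Gamma$ for all $i$. Let $\varepsilon_1\le\dots\le\varepsilon_d\le1$. In a good window, replace $K_i$ by a nearest point $\hat K_i$ of an $\varepsilon_i$-net of the ball of radius $\Gamma$ in $\R^i$. Such a net exists with at most $(1+2\Gamma/\varepsilon_i)^i$ points. The inputs $u[t+s]=-\hat K_{d-s}^\top Z_s$ give $Z_d=\hat F_1\cdots\hat F_dZ_0$, where $\hat F_i=I-D_i\hat K_i^\top$. All factors are bounded, and $\|\hat F_i-F_i\|\le C\varepsilon_j$ for $i\le j$. So the $j$-th row of $\hat F_1\cdots\hat F_d$ has norm at most $C\varepsilon_j$.

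Now fix $0<\eta<1/d$ and $\beta=\max(1,\log\|A\|)$. Choose $\Gamma$ so that a window fails to be good with probability at most $e^{-3\beta/\eta}$. For large $N$, set
\[
J=\lceil\eta N\rceil,\qquad\varepsilon_j=e^{-h_jN-2\beta dJ}.
\]
At the start of a block, the encoder inspects its first $J$ disjoint windows. It sends the index of the first good one together with its $\hat K_i$, or else a failure symbol. The controller acts only in the indicated window.

On success, the block transition matrix is $A^{N-t}\hat F_1\cdots\hat F_dA^t$ with $t\le dJ$. Its norm is at most
\[
C(1+N)^de^{\beta dJ}\sum_je^{h_jN}\varepsilon_j\longrightarrow0 .
\]
Failure contributes at most $e^{-3\beta N}e^{2\beta N}$ to the mean squared norm. So Proposition~\ref{prop:block} applies with $k=d$ for large $N$. The rate is at most
\[
\frac1N\log\Big(1+J\prod_{i=1}^d(1+2\Gamma/\varepsilon_i)^i\Big)\longrightarrow Q+\eta\beta d^2(d+1).
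\]
Letting $\eta\to0$ proves $R(A)\le Q$. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:large}.

\subsection{The upper bound in Theorem~\ref{thm:fast}}

We first estimate how often a controller with no side information succeeds by luck. The encoder will then point to a lucky window. Put $c_1=c_2=0$ and $c_j=(j-1)^2/4$ for $j\ge3$.

\begin{lemma}\label{lem:luck}
Consider \eqref{eq:sys} with gain $I$, and let $1\le j\le d$ and $c>c_j$. For every sufficiently large $t$, there are an integer $n$ and a policy $u[s]=K[s]^\top\X_{\le j}[s]$, $0\le s<n$, with the following properties. Each $K[s]$ is a function of $\B_0^{s-1}$ of norm at most $1$. On an event of probability at least $e^{-ct}$, determined by $\B_0^{n-1}$, every initial state $x$ satisfies
\[
\|\X_{\le j}[n]\|\le e^{-t}\|x_{\le j}\|,\qquad\sum_{s<n}|u[s]|\le t\,\|x_{\le j}\| .
\]
\end{lemma}

The proof is in Appendix~\ref{app:luck}. Take $A$ as in \eqref{eq:diag}, and let $A_m$ be its leading $m\times m$ block. Fix $\eta>0$ and a large $t$, and put $t_j=(h_j-h_{j+1}+\eta)t$. With gain $I$, run the policies of Lemma~\ref{lem:luck} with parameters $(c_j+\eta,t_j)$, in the order $j=m,\dots,1$. Call this a window. All $m$ stages succeed with probability at least
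\[
p_0=\exp\Big(-\sum_{j\le m}(c_j+\eta)t_j\Big).
\]

Suppose they do, and let $\|x_{\le m}\|=1$. After stage $i$, we have $\|\X_{\le i}\|\le e^{-(h_i+\eta)t}$. A later stage $j<i$ changes coordinate $i$ by at most $t_je^{-(h_i+\eta)t}$. So the transition matrix $\Phi$ of the first $m$ coordinates has $i$-th row of norm at most $(1+\sum_jt_j)e^{-(h_i+\eta)t}$. For large $t$, this gives $\|A_m^t\Phi\|\le\frac12$. Fix such a $t$.

For the gain $A^\tau$, use blocks of length $N=\lceil t/\tau\rceil$. Put $J=\lceil(2h_1t+2)/p_0\rceil$. Neither $J$ nor the window length depends on $\tau$, so $J$ consecutive windows fit at the start of a block when $\tau$ is small. The encoder simulates the gain-$I$ policy on each of them. It names the first success, or reports failure. The controller applies the same gain vectors $K[s]$ in the named window and zero input elsewhere.

Failure has probability at most $(1-p_0)^J\le e^{-2h_1t-2}$. As $\tau\to0$, the block transition matrix of the first $m$ coordinates converges to $A_m^t\Phi$ on success and to $A_m^t$ on failure. The convergence is uniform in the directions, since the gain vectors are bounded. The mean squared norm of this matrix is therefore at most $\frac14+e^{-2}+o(1)<\frac12$. Proposition~\ref{prop:block} gives
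\[
\limsup_{\tau\downarrow0}\frac{R(A^\tau)}\tau\le\frac{\log(J+1)}t .
\]
Let $t\to\infty$ and then $\eta\to0$. The right side tends to $\sum_jc_j(h_j-h_{j+1})$. Now $c_j$ equals $\sum_{i\le j}\lfloor(i-1)/2\rfloor$, plus $\frac14$ when $j\ge4$ is even. Summation by parts gives $L+\frac14(h_4-h_5+h_6-\cdots)$. For equal $h_i$ the sum is $c_mh$. This proves Theorem~\ref{thm:fast}.

\subsection{Proof of Theorem~\ref{thm:causal}}

Without lookahead, we use a whole subspace of pilots and quantize the component of $\B[n]$ in that subspace.

\begin{lemma}\label{lem:pilot}
For $0<\eta<1/24$ there are $c,j_0>0$, depending only on $\eta$, such that the following holds for every $A$ as in \eqref{eq:diag} and every $j\le m$. There are a causal scheme with $\log|\mathcal T_n|=R_j$ and a number $\beta_j\ge c/j$ such that, for every fixed initial state $x$,
\[
\E\|\X_{\le j}[n]\|^2\le(1+n)\,e^{-2(\beta_j-h_1)n}\|x_{\le j}\|^2 .
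\]
The inputs satisfy $|u[n]|\le C'\|\X_{\le j}[n]\|$, with $C'$ independent of $n$ and $x$. Moreover,
\[
\frac{R_j}{\beta_j}\le\frac{(1+\eta)^3}{1-12\eta}\cdot\frac{j^2}4\quad(j\ge j_0),\qquad\quad\frac{R_j}{\beta_j}\le3j_0^2\quad(j<j_0).
\]
\end{lemma}

The proof is in Appendix~\ref{app:pilot}. Set $\delta=\eta c$ and assume $mh_1\le\delta$. Then $h_1\le\eta\beta_j$ for all $j\le m$. In a block of length $N$, run the schemes of the lemma in the order $j=m,\dots,1$, the $j$-th for
\[
n_j=\Big\lceil\frac{1+\eta}{1-\eta}\cdot\frac{h_j-h_{j+1}}{\beta_j}\,N\Big\rceil
\]
steps. Send nothing and apply no input in the rest of the block. The stages fit for large $N$, because $\sum_jj(h_j-h_{j+1})=H\le\delta$ gives $\sum_jn_j\le m+\frac{1+\eta}{1-\eta}\eta N$.

Let $\|x_{\le m}\|=1$ and $i\le m$. Up to a factor polynomial in $N$, the $L^2$ norm of $\X_{\le i}$ after stage $i$ is at most $e^{-(1+\eta)h_iN}$. The same bound holds for every later input in the block. Coordinate $i$ has gain $e^{h_i}$, so $\|\X_i[N]\|_{L^2}$ is at most a polynomial in $N$ times $e^{-\eta h_iN}$. Thus Proposition~\ref{prop:block} applies for all large $N$.

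The rate is $\sum_jn_jR_j/N$. Since $\sum_jj^2(h_j-h_{j+1})=\sum_i(2i-1)h_i\le2Q$, letting $N\to\infty$ gives
\[
R_c(A)\le\frac{1+\eta}{1-\eta}\Big(\frac{(1+\eta)^3}{1-12\eta}\cdot\frac Q2+3j_0^2h_1\Big).
\]
Taking $\eta$ small proves Theorem~\ref{thm:causal}.

\begin{remark}
The rank weights are caused by the encoder's ignorance of the state. Suppose it could see $x=(A\X[n])_{\le j}$. It could then send the sign $\zeta$ of $b^\top x$, where $b=\sqrt d\,\B_{\le j}[n]$. The update $x-\sqrt{2/\pi}\,\zeta\|x\|b/j$ has mean squared norm at most $(1-\frac2{\pi j})\|x\|^2$. The argument above, with $R_j=\log2$ and $\beta_j=1/(\pi j)$, would then give a rate of at most $3H$ whenever $mh_1$ is small enough.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusion}

For normal gains, the cost of describing a uniformly random actuator without seeing the state is governed by $\sum_i i\log|\lambda_i|$, summed over the unstable modes. The leading constant is $\frac12$ in the weakly unstable regime of Corollary~\ref{cor:regimes}, where lookahead makes no first-order difference. It is $1$ in the strongly unstable regime.

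We have not determined the curve that joins these regimes, or the causal rate near the threshold of~\cite{ACR}. The gap of at most $h_4/4$ in Theorem~\ref{thm:fast} also remains open for general spectra. Another natural question is how quickly the rank weights disappear when the encoder receives a few bits about the state.

\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:large}}
\label{app:large}

Put $a=1-\varepsilon$. Since $\phi$ is homogeneous, we may replace $\mathbf b$ by $\mathbf g=\sqrt d\,\mathbf b$ in \eqref{eq:loss}. The density of $\mathbf g$ is supported on $\|g\|^2<d$, where it equals
\[
\frac{\Gamma(d/2)}{(\pi d)^{k/2}\,\Gamma((d-k)/2)}\Big(1-\frac{\|g\|^2}d\Big)^{(d-k-2)/2}\le(2\pi)^{-k/2}e^{(k+2)/2}e^{-\|g\|^2/2}\le e\cdot e^{-\|g\|^2/2}.
\]
Here we used $k\le d-2$ and $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$.

For $z=y+g$, the triangle and Cauchy--Schwarz inequalities give
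\[
\frac{\|y_{\le i}\|}{\|z_{\le i}\|}\le1+\frac{\|g\|}{\|z_{\le i}\|}\le\Big(1+\frac{\|g\|^2}{2k}\Big)^{1/2}\Big(1+\frac{2k}{\|z_{\le i}\|^2}\Big)^{1/2}.
\]
Hence $\phi(z)/\phi(y)\le e^{\|g\|^2/4}\psi(z)$, where $\psi(z)=\prod_i(1+2k/\|z_{\le i}\|^2)^{a/2}$.

Anderson's inequality~\cite{Anderson} says that a centered Gaussian measure gives a symmetric convex set at least as much mass as it gives any translate of that set. Each factor of $\psi$ has symmetric convex superlevel sets. So $\psi$ is a positive mixture of indicators of symmetric convex sets, and
\[
\frac{\E\phi(y+\mathbf g)}{\phi(y)}\le e\int\psi(z)e^{-\|z-y\|^2/4}\,dz\le e\int\psi(z)e^{-\|z\|^2/4}\,dz .
\]
Next, $\psi(z)\le(\|z\|^2+2k)^{ak/2}\phi(z)\le(4k)^{ak/2}e^{\|z\|^2/8}\phi(z)$. With $\Z$ standard Gaussian in $\R^k$, this yields
\begin{equation}\label{eq:Ik}
\frac{\E\phi(y+\mathbf g)}{\phi(y)}\le e\,(8\pi)^{k/2}k^{ak/2}I_k,\qquad I_i:=\E\prod_{l\le i}\|\Z_{\le l}\|^{-a},\quad I_0=1 .
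\end{equation}

As functions on $\R^i$, the integrands of $I_i$ and $I_{i-1}$ agree on the unit sphere. They are homogeneous of degrees $-ai$ and $-a(i-1)$. With $x=\varepsilon i/2$, it follows that
\[
\frac{I_i}{I_{i-1}}=\frac{\E\chi_i^{-ai}}{\E\chi_i^{-a(i-1)}}=2^{-a/2}\frac{\Gamma(x)}{\Gamma(x+a/2)}\le2^{-a/2}\frac{(x+a/2)^{1-a/2}}x\le\frac{i^{-a/2}}\varepsilon .
\]
The first inequality is log-convexity of $\Gamma$ between $x+a/2$ and $x+a/2+1$. The second uses $x+a/2\le i/2$. So $I_k\le\varepsilon^{-k}(k!)^{-a/2}$. Since $k^k\le e^kk!$, the bound in \eqref{eq:Ik} is at most $e\,(8\pi e)^{k/2}\varepsilon^{-k}\le(23/\varepsilon)^k$.

\subsection{Proof of Lemma~\ref{lem:luck}}
\label{app:luck}

Write $b_s=\B_{\le j}[s]$ and $x_s=\X_{\le j}[s]$. Fix a unit vector $q_0\in\R^j$ and a small $\kappa\in(0,1)$. Define the policy and the pilot direction by
\[
u[s]=\kappa\,q_s^\top x_s,\qquad a_s=\|q_s+\kappa b_s\|,\qquad q_{s+1}=(q_s+\kappa b_s)/a_s .
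\]
Then $x_s=F_sx_0$ for a random matrix $F_s$ determined by $\B_0^{s-1}$. Decompose $x_s=\xi_sq_s+z_s$ with $z_s\perp q_s$. We have $x_{s+1}=a_s\xi_sq_{s+1}+z_s$, so
\begin{equation}\label{eq:tri}
|\xi_{s+1}|\le a_s|\xi_s|+\|z_s\|,\qquad\|z_{s+1}\|^2=\|z_s\|^2-\kappa^2(b_s^\top z_s)^2/a_s^2 .
\end{equation}

Take $\theta=(j-1)/2$ if $j\ne2$, and $0<\theta<\min(c,\frac12)$ if $j=2$. In either case $2\theta-j+2>0$ and
\begin{equation}\label{eq:theta}
\frac{\theta^2}{\min(1,\,2\theta-j+2)}<c .
\end{equation}
Assume $\theta\kappa<1$. Let $\tilde\Prob$ be the law under which, given the past, $\B[s]$ has density $\ell_s=1-\theta\kappa\,q_s^\top b_s$ with respect to the uniform law. By rotation invariance, the pairs $(a_s,\ell_s)$ are i.i.d.\ under $\tilde\Prob$, and their logarithms are bounded.

Under the uniform law, $\E\,b_sb_s^\top=I/d$. Also $\log a_s=\kappa q_s^\top b_s+\frac12\kappa^2\|b_s\|^2-\kappa^2(q_s^\top b_s)^2+O(\kappa^3)$. Therefore
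\begin{align*}
\tilde\E\log a_s&=-\frac{\kappa^2}{2d}(2\theta-j+2)+O(\kappa^3),\\
\tilde\E\log\ell_s&=\frac{\kappa^2}{2d}\,\theta^2+O(\kappa^3),\\
\tilde\E\|z_{s+1}\|^2&\le\Big(1-\frac{\kappa^2}d+O(\kappa^3)\Big)\tilde\E\|z_s\|^2,
\end{align*}
with constants depending only on $d$ and $\theta$. By \eqref{eq:theta}, we can fix $\kappa$ small enough that there are $\beta'>\beta>0$ and $0<\nu<c\beta$ with
\[
\tilde\E\log a_s\le-\beta',\qquad\tilde\E\|z_s\|^2\le e^{-2\beta's}\|z_0\|^2,\qquad\tilde\E\log\ell_s<\nu .
\]

The following statements hold $\tilde\Prob$-almost surely. By Markov's inequality and Borel--Cantelli, $\|z_s\|\le e^{-\beta's+o(s)}$. By the strong law, $\prod_{s\le l<n}a_l\le e^{-\beta'(n-s)+o(n)}$ uniformly in $s\le n$. Iterating \eqref{eq:tri} gives $\|x_n\|\le e^{-\beta'n+o(n)}$. Applying this to a basis of initial states gives $\|F_n\|\le e^{-\beta'n+o(n)}$, and in particular $\sum_s\|F_s\|<\infty$.

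Now set $n=\lceil t/\beta\rceil$, and let $\mathcal E$ be the event
\[
\|F_n\|\le e^{-t},\qquad\sum_{s<n}\|F_s\|\le t,\qquad\prod_{s<n}\ell_s\le e^{\nu n}.
\]
Both conclusions of the lemma hold on $\mathcal E$, and $\tilde\Prob(\mathcal E)\to1$ as $t\to\infty$. Changing measure gives $\Prob(\mathcal E)\ge e^{-\nu n}\tilde\Prob(\mathcal E)\ge e^{-ct}$ for large $t$.

\subsection{Proof of Lemma~\ref{lem:pilot}}
\label{app:pilot}

Let $\mu_M$ be the expected maximum of the absolute values of $M$ independent standard Gaussians. Recall that $\mu_1^2=2/\pi$, that $\mu_1^2\le\mu_M^2\le M$, and that $\mu_M^2\sim2\log M$ as $M\to\infty$. We work in the first $j$ coordinates and write $A_j$ for the leading block of $A$. Put $b=\sqrt d\,\B_{\le j}[n]$. Writing a standard Gaussian vector in $\R^d$ as $\chi_d$ times an independent uniform direction shows that
\begin{equation}\label{eq:moments}
\E\,bb^\top=I,\qquad\E\|b\|^4\le j(j+2),\qquad\mu:=\E\max_{i\le M}|b_i|\ge\mu_M\quad(M\le j).
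\end{equation}

\emph{The scheme.} Fix positive integers $\ell,M$ with $p=\ell M\le j$, and set
\[
\kappa=\frac{2\mu_M}{j+p},\qquad s=\kappa^2\ell .
\]
Both parties maintain a $p$-dimensional pilot subspace $\mathcal P[n]\subset\R^j$, which is a function of $\B_0^{n-1}$. The subspace $\mathcal P[0]$ is fixed. At time $n$, put $x=A_j\X_{\le j}[n]$ and $\mathcal P=A_j\mathcal P[n]$. Choose an orthonormal basis of $\mathcal P$ by a fixed measurable rule, and split it into $\ell$ groups of $M$ vectors.

In each group, the encoder finds the vector $q$ that maximizes $|q^\top b|$. It sends the index of $q$ and the sign of $q^\top b$. Thus $R_j=\ell\log(2M)$. Let $V\in\mathcal P$ be the signed sum of the chosen vectors, so that $\|V\|^2=\ell$ and $V^\top b\ge0$. The controller applies $u[n]=-\kappa\sqrt d\,V^\top x$, which obeys the required bound on the input. The new state is $Fx$, where
\[
F=I-\kappa\,bV^\top .
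\]
Given the past, $V$ takes finitely many values, so $\det F=1-\kappa V^\top b$ is almost surely nonzero. Set $\mathcal P[n+1]=F\mathcal P$.

\emph{The norm.} Condition on the past, and write $x=x_{\mathcal P}+x_\perp$ with $x_{\mathcal P}\in\mathcal P$ and $x_\perp\perp\mathcal P$. Let $I_{\mathcal P}$ be the orthogonal projection onto $\mathcal P$. The law of $b$ is invariant under sign changes and permutations of coordinates in any orthonormal basis. Hence
\[
\E\,bV^\top=\frac\mu M\,I_{\mathcal P},\qquad\E\,\|b\|^2VV^\top=\frac jM\,I_{\mathcal P}.
\]
Since $2\mu\ge\kappa(j+p)$ by \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:norm}
\E\|Fx\|^2=\|x\|^2-\frac{2\kappa\mu-\kappa^2j}M\,\|x_{\mathcal P}\|^2\le\|x\|^2-s\|x_{\mathcal P}\|^2 .
\end{equation}

\emph{The distance to the pilot subspace.} We have $Fx_\perp=x_\perp$ and $Fx_{\mathcal P}\in F\mathcal P$. The subspace $F\mathcal P$ contains
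\[
\omega=FV/\sqrt\ell=V/\sqrt\ell-\sqrt s\,b,
\]
and $\|\omega\|^2\le1+s\|b\|^2$ because $V^\top b\ge0$. Therefore
\[
\dist(Fx,F\mathcal P)^2\le\|x_\perp\|^2-\frac{(\omega^\top x_\perp)^2}{\|\omega\|^2}\le\|x_\perp\|^2-s\,(b^\top x_\perp)^2\big(1-s\|b\|^2\big).
\]
By rotation invariance, $\E\,(b^\top x_\perp)^2\|b\|^2=\|x_\perp\|^2\,\E\|b\|^4/j$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:dist}
\E\dist(Fx,F\mathcal P)^2\le(1-s')\|x_\perp\|^2,\qquad s'=s\big(1-s(j+2)\big).
\end{equation}

\emph{Large $j$.} Choose $M$ with $2\log(2M)\le(1+\eta)\mu_M^2$, and put $j_0=M/\eta$. For $j\ge j_0$, take $\ell=\lfloor\eta j/M\rfloor\ge\eta j/(2M)$. Then $p\le\eta j$ and
\[
\frac{\eta}{\pi Mj}\le s=\frac{4\mu_M^2\ell}{(j+p)^2}\le\frac{4\eta}j,\qquad(1-12\eta)s\le s'\le s\le\frac12 .
\]
Let $y_n=\E\|\X_{\le j}[n]\|^2$ and $z_n=\E\dist(\X_{\le j}[n],\mathcal P[n])^2$. Applying $A_j$ multiplies norms and distances by at most $e^{h_1}$. By \eqref{eq:norm} and \eqref{eq:dist},
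\[
y_{n+1}\le e^{2h_1}\big((1-s')y_n+s'z_n\big),\qquad z_{n+1}\le e^{2h_1}(1-s')z_n .
\]
As $z_0\le y_0$ and $s'\le1-s'$, induction gives $y_n\le(1+n)e^{2h_1n}(1-s')^ny_0$. So we may take $\beta_j=s'/2\ge\eta/(4\pi Mj)$, and
\[
\frac{R_j}{\beta_j}\le\frac{2\log(2M)}{\mu_M^2}\cdot\frac{(j+p)^2}{4(1-12\eta)}\le\frac{(1+\eta)^3}{1-12\eta}\cdot\frac{j^2}4 .
\]
Set $c=\eta/(4\pi M)$.

\emph{Small $j$.} For $j<j_0$, use $\ell=j$ groups of size one. Then $\mathcal P=\R^j$ and $s=2/(\pi j)$, so \eqref{eq:norm} alone gives the claimed decay with $\beta_j=1/(\pi j)\ge c/j$. Here $R_j=j\log2$, and $R_j/\beta_j=\pi j^2\log2\le3j_0^2$. This completes the proof.

\end{document}
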